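\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\asinh}{asinh}
\DeclareMathOperator{\acosh}{acosh}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\margin}{margin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}[theorem]{Remark}
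\numberwithin{equation}{section}

\title{Optimal rates for robust large-margin learning\\ in hyperbolic space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperbolic embeddings are widely used for hierarchical data, but maximizing the margin of a classifier on them is a nonconvex problem. For data with margin $\gamma_H$ and an adversarial budget $\alpha$, Weber et al.\ (2020) bound the number of steps of adversarial gradient descent by a polynomial in $1/\sinh(\gamma_H-\alpha)$ and the norm $R_x$ of the data. We determine the optimal bound up to logarithmic factors: reaching a margin above $\alpha$ takes
\[
\widetilde\Theta\Big(\big(R_x^2\big/\big(\sinh(\gamma_H-\alpha)\sinh(\gamma_H+\alpha)\big)\big)^{1/3}\Big)
\]
products with the data matrix in the worst case. The upper bound is deterministic, and the lower bound holds for randomized algorithms. The upper bound follows from a reduction of hyperbolic margin maximization to polylogarithmically many Euclidean margin problems. Their difficulty depends only on the relative accuracy $\eps$ and on the distance between the convex hulls of the classes. For subtree classification in a well-embedded tree, where $R_x$ is exponential in the depth, $\widetilde O(\eps^{-1/3})$ products therefore give a $(1-\eps)$-optimal margin at every depth.
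\end{abstract}

\section{Introduction}
Trees embed into the hyperbolic plane with arbitrarily small distortion \citep{sarkar}, and this has made hyperbolic space a common choice for representing hierarchies \citep{NK17}. The basic classifiers on such a representation are geodesic hyperplanes. Their robustness is measured by their margin: a hyperplane with margin above $\alpha$ classifies the training set correctly under all perturbations of size at most $\alpha$.

\citet{weber} began the study of how quickly a large margin can be reached. Their main result (Thm.~4.4 there) bounds the number of steps of adversarial gradient descent by a polynomial in $1/\sinh(\gamma_H-\alpha)$, where $\gamma_H$ is the optimal margin. The analysis carries the factor $R_x^2/\sinh^4(\gamma_H-\alpha)$, where $R_x$ bounds the Euclidean norm of the data in the Lorentz model. Since $R_x$ is exponential in the hyperbolic radius, the bound is weakest on deep hierarchies. What is the best possible rate, and when does the radius really matter?

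In this paper we answer both questions. We count products of the data matrix or its transpose with a vector, which we call \emph{queries}; a step of adversarial gradient descent costs two. Our contributions are:
\begin{enumerate}[label=(\roman*),leftmargin=8mm,itemsep=0mm]
\item We reduce hyperbolic margin maximization to Euclidean margin maximization (Theorem~\ref{thm:main}). Let $2\delta_H$ be the distance between the convex hulls of the classes and let $\kappa=1/(\eps\tanh^2\delta_H)$. Given only $\eps$, our algorithm returns a classifier with margin at least $(1-\eps)\gamma_H$ after $\widetilde O(\kappa^{1/3})$ queries. A variant uses $\widetilde O(nd\sqrt\kappa)$ arithmetic operations on $n$ points in dimension $d$. Neither bound involves the norm of the data or of the optimal classifier.
\item In terms of
\begin{equation}\label{eq:K}
K(R,\gamma,\alpha)=\frac{R^2}{\sinh(\gamma-\alpha)\sinh(\gamma+\alpha)}=\frac{R^2}{\sinh^2\gamma-\sinh^2\alpha},
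\end{equation}
the algorithm exceeds the margin $\alpha$ after $\widetilde O(K(R_x,\gamma_H,\alpha)^{1/3})$ queries (Corollary~\ref{cor:robust}). We prove a lower bound of $\Omega(K^{1/3})$ for all randomized algorithms, for every $0\le\alpha<\gamma$ and $R\ge3\cosh\gamma$ (Theorem~\ref{thm:lower}).
\item For subtree classification in a tree with sufficiently long edges, embedded with distortion at most $3/2$, we show that $\kappa\le9/\eps$ at every depth (Theorem~\ref{thm:tree}).
\end{enumerate}
Contribution (i) is the main result. Contribution (ii) shows that it is optimal up to logarithmic factors, jointly in the radius, the margin and the budget. Contribution (iii) shows that on hierarchical data the gain over radius-dependent bounds can be exponential.

\textbf{Related work}.
\citet{cho} formulated the hyperbolic support vector machine. The closest work to ours is that of \citet{weber}, who adapted the Euclidean analysis of adversarial training by \citet{charles}. The perceptrons of \citet{tabaghi} and \citet{pan} find some separator, with a bound on the number of updates that is exponential in the radius. \citet{pan} also obtain a convex program by forcing the hyperplane through a reference point, which they place midway between the two convex hulls. That choice of point reappears in our analysis, although we neither compute it nor restrict the hyperplane. \citet{yang} study semidefinite and moment relaxations. \citet{fan} change the classifiers to horospheres, and \citet{acharya} work in polytopal Hilbert geometries. We know of no earlier accelerated rate for the unrestricted hyperbolic problem.

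In Euclidean space, accelerated margin maximization is well developed \citep[e.g.,][]{ji}. \citet{KOS} solve the Euclidean problem to additive accuracy $\zeta$ with $\widetilde O(\zeta^{-2/3})$ queries. We use their algorithm as a black box, and it is the origin of our exponent $1/3$. Lower bounds with the same exponent are due to \citet{KS} for deterministic algorithms and to \citet{wufang} for randomized ones. Our recentering step follows the idea of rescaling methods \citep{dunagan,chubanov}, in which a failed run of a simple solver suggests better coordinates; see \citet{pena} and \citet{kitahara} for second-order cones. The new points here are that recentering also controls the indefinite Minkowski form, and that it can be combined with a balancing step to converge linearly to the optimal margin. Our lower bound uses the hidden Haar method \citep{DEM}, together with the difficulty of finding the sign of a determinant, which \citet{augustino}, \citet{childs} and \citet{zhang} use for quantum lower bounds.

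\section{Background and notation}
We collect the geometric notions and the Euclidean results that we need. Throughout, $\widetilde O$ hides factors that are polylogarithmic in $n$, $d$ and its argument. All other constants are absolute, and arithmetic is exact.

\subsection{Hyperbolic space}
On $\R^{d+1}$, write $u*v=u_0v_0-\sum_{j=1}^du_jv_j$ and $N(v)=-v*v$. We use the Lorentz model
\[
\Lb^d=\{x: x*x=1,\ x_0>0\},\qquad d_\Lb(x,x')=\acosh(x*x').
\]
Let $\Fc=\{f: f*f\ge0,\ f_0\ge0\}$, and put $|f|=\sqrt{f*f}$ for $f\in\Fc$. The interior of $\Fc$ consists of the positive multiples of points of $\Lb^d$. Every \emph{center} $p\in\Lb^d$ gives a Euclidean norm
\[
\norm{v}_p^2=2(p*v)^2+N(v).
\]
At the origin $e_0=(1,0,\dots,0)$ this is the usual norm $\norm{\cdot}$. Appendix~\ref{app:basic} lists the standard facts that we use.

\subsection{Large-margin classification}
Let $\Sc=\{(x_i,y_i)\}_{i=1}^n\subset\Lb^d\times\{\pm1\}$ be the training set.\footnote{\citet{weber} also allow points on the lower sheet of the hyperboloid. Replacing such an example $(x,y)$ by $(-x,-y)$ changes no margin.} A vector $w$ is a \emph{separator} if $y_i(w*x_i)>0$ for all $i$, and it is \emph{unit} if $N(w)=1$. Our upper bounds need only the following assumption.

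\begin{ass}\label{ass}
Both labels occur in $\Sc$, and $\Sc$ has a separator.
\end{ass}

A separator takes both signs on $\Lb^d$, so it has $N(w)>0$. The signed distance from $x$ to its decision boundary is $\asinh(w*x/\sqrt{N(w)})$ \citep{cho}. We set
\[
m(w)=\min_i\frac{y_i(w*x_i)}{\sqrt{N(w)}},\qquad \margin_\Sc(w)=\asinh m(w).
\]
The optimal margin is $\gamma_H$, and $\bar m=\sinh\gamma_H$. The optimum is attained: the boundary of every separator meets a fixed segment between the classes, so the unit separators form a bounded set. Let $R_x=\max_i\norm{x_i}$.

The geodesic convex hulls of the classes are $\Cc_\pm=\Lb^d\cap\operatorname{cone}\{x_i:y_i=\pm1\}$. We define
\[
\delta_H=\tfrac12\,d_\Lb(\Cc_+,\Cc_-),\qquad \mu_H=\tanh\delta_H .
\]
In Euclidean space, half the distance between the hulls equals the optimal margin. Here it can be much smaller, because a segment between two points of one class bends towards the decision boundary. Separating the hulls optimally is therefore a different problem from maximizing the margin. The two quantities are related as follows (proof in Appendix~\ref{app:hull}).

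\begin{lem}\label{lem:hull}
\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item If $N(v)\le1$, $p\in\Lb^d$, $t>0$ and $y_i(v*x_i)\ge t\,(p*x_i)$ for all $i$, then $\sinh\delta_H\ge t$.
\item $\mu_H\ge\sinh(\gamma_H)/R_x$.
\item Let $q$ be the midpoint of a shortest segment between $\Cc_+$ and $\Cc_-$. There is a unit $u$ with $u*q=0$ and $y_i(u*x_i)\ge\mu_H\,(q*x_i)$ for all $i$.
\end{enumerate}
\end{lem}

\subsection{Queries and Euclidean solvers}
Let $X$ be the matrix with rows $x_i$. The labels are known, and a \emph{query} returns $Xv$ or $X^T\lambda$ for a vector chosen by the algorithm. This model contains adversarial gradient descent. Indeed, the worst perturbation of $x_i$ against $w$ is a combination of $x_i$ and $w$ whose coefficients can be computed from $w*x_i$, so two queries give the gradient of the robust loss.

A \emph{Euclidean solver} receives a matrix $A$ with rows of norm at most one and an accuracy $\zeta\in(0,1)$. It returns a vector $\xi$ with $\norm\xi\le1$ and a probability vector $\lambda$ such that
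\begin{equation}\label{eq:solver}
\norm{A^T\lambda}\le\min_i\,(A\xi)_i+\zeta .
\end{equation}

\begin{theorem}[Known solvers]\label{thm:solvers}
For $A\in\R^{n\times d}$ with $n\ge2$, there are deterministic Euclidean solvers that use
\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item $O(\zeta^{-2})$ products with $A$ or $A^T$ (online gradient ascent against the worst row, with averaging; \citealp{zinkevich});
\item $O(\zeta^{-1}\sqrt{\log n})$ products, with $O(n+d)$ further operations per product \citep{nemirovski,nesterov};
\item $\widetilde O(\zeta^{-2/3})$ products \citep[Thm.~1.2]{KOS}.
\end{enumerate}
\end{theorem}

\section{Hyperbolic separator learning via recentering}\label{sec:sep}
We first show how to find some separator at a cost that does not depend on the radius. The tools developed for this will also drive the margin maximization. Proofs for this section are in Appendix~\ref{app:sep}.

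\subsection{Balanced separators and a base point}
Call a unit separator $w$ \emph{balanced} if each class contains an example with $y_i(w*x_i)=m(w)$.

\begin{lem}\label{lem:balance}
\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item From a separator $v$ one can compute a balanced separator $w=\textsc{Balance}(v)$ with $m(w)\ge m(v)$, using $O(1)$ queries and $O(d+n\log n)$ further operations.
\item Any two balanced separators $v,w$ satisfy $-v*w\le1$.
\end{enumerate}
\end{lem}

Part (b) is a Cauchy--Schwarz inequality, and it fails for general unit vectors because $N$ is indefinite. It will take the place of convexity. By part (a) we may fix a balanced separator $\bar w$ with $m(\bar w)=\bar m$.

The origin may be far from the place where the classes come close to each other. A single projection of the data onto a geodesic gives a better starting point.

\begin{lem}\label{lem:base}
With $O(1)$ queries and $O(d+n\log n)$ further operations one can compute a point $o\in\Lb^d$ with the following property. There exist $q\in\Lb^d$ and a unit $u$ with $u*q=0$ such that
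\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item $y_i(u*x_i)\ge\frac34\mu_H\,(q*x_i)$ for all $i$;
\item $o*q\le4/\mu_H$;
\item every balanced separator $v$ has $|v*q|\le4$, $\norm v_q\le6$, and $|v*x|\le9\,(q*x)$ for all $x\in\Lb^d$.
\end{enumerate}
\end{lem}

We fix $o$, $q$ and $u$ from now on. The algorithms know only $o$.

\subsection{The recentering algorithm}
Alg.~\ref{alg:recenter} looks for a vector $z$ with bounded $N(z)$ that satisfies the linear inequalities $b_i+y_i(z*f_i)\ge0$. At a center $p$, it asks the Euclidean solver for a solution with bounded $\norm z_p$, which is a stronger requirement. If none is found, the dual vector $\lambda$ indicates a direction in which to move the center.

\begin{algorithm}[ht]\small
\caption{$\textsc{Recenter}\big((f_i,b_i)_{i=1}^n,\rho\big)$}\label{alg:recenter}
\begin{algorithmic}[1]
\State $p\gets o$, \ $\zeta\gets\rho/256$.
\For{$\lceil50\ln(1/\rho)\rceil$ rounds}
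\State $\nu_i\gets b_i+3\,p*f_i$ for $i=1,\dots,n$.
\State On $\R\times\R^{d+1}$ with the norm $(\tau^2+\norm z_p^2)^{1/2}$, define the linear forms
\Statex \hspace{22mm}$\ell_0(\tau,z)=\rho\tau/8,\qquad \ell_i(\tau,z)=\big(b_i\tau+y_i(z*f_i)\big)/\nu_i$.
\State Run the Euclidean solver on the rows $\ell_0,\dots,\ell_n$ with accuracy $\zeta$, obtaining $(\tau,z)$ and $\lambda$.
\If{$\min_{0\le i\le n}\ell_i(\tau,z)\ge\zeta$} \Return $z/\tau$.
\EndIf
\State $\bar f\gets$ the multiple of $\sum_{i\ge1}\lambda_if_i/\nu_i$ with $p*\bar f=1$.
\State $p\gets(p+\bar f)/|p+\bar f|$.
\EndFor
\State \Return \textsc{fail}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:recenter}
Let $\rho\in(0,\frac12]$, let each $f_i$ lie in the interior of $\Fc$, and let $b_i\ge-|f_i|$.
\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item If Alg.~\ref{alg:recenter} returns a vector $z$ while at the center $p$, then $N(z)\le2^{10}$, $d_\Lb(o,p)\le28\ln(1/\rho)$, and $b_i+y_i(z*f_i)\ge2^{-7}\rho\,(p*f_i)$ for all $i$.
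\item The algorithm does not fail if $o*q\le1/\rho$ and some $z^\star$ satisfies
\begin{equation}\label{eq:witness}
N(z^\star)\le1,\qquad\norm{z^\star}_q\le1/\rho,\qquad b_i+y_i(z^\star*f_i)\ge\rho\,(q*f_i)\quad\text{for all }i.
\end{equation}
\end{enumerate}
\end{theorem}

The Euclidean norm of $z^\star$ at $o$ can be of order $\rho^{-2}$. This affects only the number of rounds, and only logarithmically, while the accuracy asked of the solver stays of order $\rho$. The choice $f_i=x_i$, $b_i=0$ yields a separator together with an estimate of $\mu_H$.

\begin{theorem}\label{thm:init}
Run $\textsc{Recenter}((x_i,0)_i,\rho)$ for $\rho=\frac12,\frac14,\dots$ until it returns a vector $z$, say at $\rho=\rho_0$. Then $\rho_0\ge\mu_H/8$ and $z$ is a separator. Moreover, $w_0=\textsc{Balance}(z)$ and $\mu=2^{-13}\rho_0$ satisfy
\[
2^{-16}\mu_H\le\mu\le\mu_H,\qquad \ln\big(\bar m/m(w_0)\big)=O\big(\log(2/\mu_H)\big).
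\]
\end{theorem}

The margin of $w_0$ may still be far from optimal. We close this gap next.

\section{Optimal large-margin learning via adversarial examples}\label{sec:adv}
Let $w$ be a balanced separator, and let $\Pi_wv=v+(w*v)\,w$ be the projection onto $\{v:w*v=0\}$. Our adversarial examples are
\[
\tilde x_i=\Pi_wx_i,\qquad\text{with}\qquad\tilde x_i*\tilde x_i=\tilde x_i*x_i=1+(w*x_i)^2 .
\]
They lie in the interior of $\Fc$, and $\tilde x_i/|\tilde x_i|$ is the point of the decision boundary nearest to $x_i$. Alg.~\ref{alg:main} keeps a guess $\Delta$ for the relative suboptimality of $w$. It fits a correction to $w$ on the adversarial examples, and it halves $\Delta$ when no correction is found. Table~\ref{tab} compares the resulting guarantees with earlier ones.

\begin{algorithm}[ht]\small
\caption{Adversarial training with recentering}\label{alg:main}
\begin{algorithmic}[1]
\State Input: $\eps\in(0,\frac12]$. Compute $o$ (Lemma~\ref{lem:base}) and $w_0,\mu$ (Thm.~\ref{thm:init}).
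\State $w\gets w_0$, \ $\Delta\gets\frac12$, \ $\theta\gets2^{-15}$.
\Loop
\State $\eta\gets\theta\sqrt{32\Delta}$, \quad $\tilde x_i\gets\Pi_wx_i$, \quad $b_i\gets\big(y_i(w*x_i)-(1+\theta\Delta)\,m(w)\big)/\eta$.
\State $z\gets\textsc{Recenter}\big((\tilde x_i,b_i)_i,\ \mu\sqrt\Delta/2000\big)$.
\If{$z\ne\textsc{fail}$} $w\gets\textsc{Balance}(w+\eta\,\Pi_wz)$.
\ElsIf{$\Delta\le\eps$} \Return $w$.
\Else{} $\Delta\gets\Delta/2$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
Method & Queries for budget $\alpha$ & Radius-free bound\\
\midrule
Adversarial GD \citep{weber} & $\operatorname{poly}\big(R_x,1/\sinh(\gamma_H-\alpha)\big)$ & none\\
Adversarial perceptron \citep{weber} & $O\big(R_x^2\norm{\bar w}^2/\sinh^2(\gamma_H-\alpha)\big)$ & none\\
Alg.~\ref{alg:main}, solver (a) & $\widetilde O(K)$ & $\widetilde O(\kappa)$\\
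Alg.~\ref{alg:main}, solver (b) & $\widetilde O(K^{1/2})$ & $\widetilde O(\kappa^{1/2})$\\
Alg.~\ref{alg:main}, solver (c) & $\widetilde O(K^{1/3})$ & $\widetilde O(\kappa^{1/3})$\\
\midrule
Any randomized algorithm & $\Omega(K^{1/3})$ & $\Omega(\kappa^{1/3})$\\
\bottomrule
\end{tabular}
\caption{Query bounds, with $K=K(R_x,\gamma_H,\alpha)$ and $\kappa=1/(\eps\mu_H^2)$. The last column refers to a $(1-\eps)$-optimal margin. Since $\norm{\bar w}\ge1$, the expression in the second row is at least $K$. See Remark~\ref{rmk:target} on the target margin.}\label{tab}
\end{table}

\subsection{Convergence analysis}
The key lemma says that every iteration either improves the margin or certifies that it is nearly optimal.

\begin{lem}\label{lem:step}
Consider an iteration of Alg.~\ref{alg:main} that starts from a balanced separator $w$.
\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item If \textsc{Recenter} returns $z$, then $w'=w+\eta\Pi_wz$ is a separator and $m(w')\ge\sqrt{1+\theta\Delta}\;m(w)$.
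\item If \textsc{Recenter} fails, then $m(w)>(1-\Delta)\,\bar m$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:step}; here is the idea behind (b). Suppose the relative suboptimality of $w$ is about $\Delta$. Because $w$ and $\bar w$ are balanced, their boundaries meet at an angle $O(\sqrt\Delta)$. Mixing a fraction of order $\Delta$ of $u$ into $\bar w$ creates a slack of order $\Delta\mu_H\,(q*x_i)$ at every example, however distant. The ratio of the slack to the angle, $\mu_H\sqrt\Delta$, is the accuracy that the solver needs. The two boundaries may intersect far from $o$ and $q$, in which case the correction is small only as measured by $N$. This is the situation that Thm.~\ref{thm:recenter} handles.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\Sc$ satisfy Assumption~\ref{ass}, let $\eps\in(0,\frac12]$, and put $\kappa=1/(\eps\mu_H^2)$. Alg.~\ref{alg:main} terminates with a separator $w$ such that
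\[
\sinh\big(\margin_\Sc(w)\big)\ge(1-\eps)\sinh\gamma_H,\qquad\text{and hence}\qquad\margin_\Sc(w)\ge(1-\eps)\gamma_H .
\]
It calls the Euclidean solver $O(\log^2\kappa)$ times, always with accuracy $\zeta=\Omega(\kappa^{-1/2})$. With the solvers (a), (b) and (c) of Thm.~\ref{thm:solvers}, the total number of queries is, respectively,
\[
O(\kappa\log^2\kappa),\qquad O\big(\sqrt{\kappa\log n}\,\log^2\kappa\big),\qquad\widetilde O(\kappa^{1/3}).
\]
With solver (b), the algorithm uses $\widetilde O(nd\sqrt\kappa)$ arithmetic operations.
\end{theorem}

Lemma~\ref{lem:hull}(b) turns this into a worst-case bound in the parameters of \citet{weber}. Both results are proved in Appendix~\ref{app:main}.

\begin{cor}\label{cor:robust}
Let $0\le\alpha<\gamma\le\gamma_H$ and $\eps=\frac12(1-\sinh^2\alpha/\sinh^2\gamma)$. Then Alg.~\ref{alg:main} returns a classifier with margin above $\alpha$, and $\kappa\le2K(R_x,\gamma,\alpha)$. In particular, $\widetilde O(K(R_x,\gamma,\alpha)^{1/3})$ queries suffice.
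\end{cor}

\subsection{On the optimality of the rate}
Up to logarithmic factors, no choice of loss, update rule or randomization can improve on these bounds.

\begin{theorem}\label{thm:lower}
Let $0\le\alpha<\gamma$, $R\ge3\cosh\gamma$ and $K=K(R,\gamma,\alpha)$. Suppose a randomized algorithm makes at most $T$ queries and, on every training set with $R_x\le R$ and $\gamma_H\ge\gamma$, returns a classifier with margin above $\alpha$ with probability at least $2/3$. Then
\[
T\ge K^{1/3}/32-3 .
\]
The hard training sets have $n,d=O(K^{1/3})$. Moreover, for $\mu\le\frac14$ and $\eps\le\frac12$, achieving $m(w)\ge(1-\eps)\bar m$ with probability $2/3$ on all training sets with $\mu_H\ge\mu$ requires at least $(4\eps\mu^2)^{-1/3}/32-3$ queries.
\end{theorem}

The Euclidean lower bounds of \citet{KS} and \citet{wufang} do not transfer as black boxes. Lifting a Euclidean matrix to $\Lb^d$ writes the norms of its rows into the coordinate $x_0$, where one query reveals all of them. In Appendix~\ref{app:lower} we build the data from the two blocks $(I-Z)/2$ and $(I+Z)/2$ for a random orthogonal matrix $Z$. The row norms are then determined by a single column of $Z$, while the achievable margin depends on $\det Z$.

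\begin{rmk}\label{rmk:target}
Theorem~4.4 of \citet{weber} names $\gamma_H-\alpha$ as the margin reached, whereas its Euclidean model \citep{charles} reaches $\alpha$. Our results cover both targets. Replacing $\alpha$ by $\gamma-\alpha$ in Corollary~\ref{cor:robust} and Thm.~\ref{thm:lower} shows that exceeding the margin $\gamma-\alpha$ takes
\[
\widetilde\Theta\Big(\big(R^2/(\sinh\alpha\,\sinh(2\gamma-\alpha))\big)^{1/3}\Big)
\]
queries. This diverges as $\alpha\to0$. For that target, therefore, no bound that is polynomial in $R_x$ and $1/\sinh(\gamma_H-\alpha)$ alone can hold uniformly in $\alpha$. None of our proofs relies on the convergence results of \citet{weber}.
\end{rmk}

\section{Hierarchical data and distortion}\label{sec:tree}
Thm.~\ref{thm:lower} shows that a dependence on $R_x$ cannot be avoided in the worst case. We now show that it disappears for a standard task on hierarchies, namely deciding membership in a subtree.

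Let $(\Xc,d_\Xc)$ be a finite tree whose edges have length $\ell$. A map $\phi:\Xc\to\Lb^d$ has distortion at most $c_H$ if $d_\Lb(\phi(a),\phi(b))\le d_\Xc(a,b)\le c_H\,d_\Lb(\phi(a),\phi(b))$ for all nodes $a,b$. For every $c_H>1$, such a map exists already for $d=2$ once $\ell$ is large enough \citep{sarkar}.

\begin{theorem}\label{thm:tree}
Let $\ell\ge7$ and $c_H\le3/2$. Delete one edge of $\Xc$, and label each node by the component that contains it. Let $\Sc$ be the image under $\phi$ of any set of nodes in which both labels occur. Then $\Sc$ has a separator and $\mu_H\ge1/3$. Hence Alg.~\ref{alg:main} with solver (c) reaches the margin $(1-\eps)\gamma_H$ after $\widetilde O(\eps^{-1/3})$ queries.
\end{theorem}

The proof is in Appendix~\ref{app:tree}. For comparison, suppose the sample contains two nodes that are $h$ edges apart, and two oppositely labelled nodes that are $j$ edges apart. Then $R_x\ge\cosh(h\ell/3)$ wherever the origin is placed, and $\gamma_H\le j\ell/2$. For fixed $j$, the first two bounds in Table~\ref{tab} are thus exponential in $h$.

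\section{Conclusion and future work}
We reduced margin maximization in hyperbolic space to a small number of Euclidean margin problems. This determines the query complexity of robust large-margin learning up to logarithmic factors, and it removes the dependence on the radius whenever the convex hulls of the classes are well separated.

Our results are theoretical, and we have not tried to optimize the constants. The rate $\kappa^{1/3}$ counts queries, as does the solver on which it rests; our bound on arithmetic has the exponent $1/2$. Natural next steps are (i) to remove the logarithmic factors, (ii) to analyze the method in finite precision, and (iii) to treat data that are not separable.

\appendix
\section{Hyperbolic Geometry}
\subsection{Standard facts}\label{app:basic}
\begin{enumerate}[label=(F\arabic*),leftmargin=11mm]
\item If $v*v\ge0$, then $v\in\Fc$ or $-v\in\Fc$. For $f,g\in\Fc$ we have $f*g\ge|f||g|$, and $f*x>0$ if $f\neq0$ and $x\in\Lb^d$.
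\item For $p,p'\in\Lb^d$ at distance $D$ and $f\in\Fc$, we have $p'*f\le e^D\,(p*f)$. Indeed, $e^Dp-p'$ has Minkowski square zero and a nonnegative product with $p$, so it lies in $\Fc$.
\item Let $B_p$ be the Lorentz boost with $B_pe_0=p$. It preserves $*$ and can be applied in $O(d)$ operations, and $\norm v_p=\norm{B_p^{-1}v}$. Hence the linear form $z\mapsto v*z$ has norm $\norm v_p$ with respect to $\norm\cdot_p$. Also $N(v)\le\norm v_p^2$, and $\norm f_p\le\sqrt2\,(p*f)$ for $f\in\Fc$.
\item A geodesic line has the form $p_s=\cosh(s)\,p+\sinh(s)\,e$, where $p\in\Lb^d$, $N(e)=1$ and $p*e=0$. The vector $u_s=-\frac{d}{ds}p_s$ is unit and has $u_s*p_s=0$. The form $N$ is positive definite on $\{p,e\}^\perp$. Every $x\in\Lb^d$ can be written uniquely as $x=c\,(p_{s(x)}+\xi)$ with $c\ge1$, $\xi\in\{p,e\}^\perp$ and $N(\xi)=1-c^{-2}$. Then
\[
p_s*x=c\cosh(s(x)-s),\qquad u_s*x=c\sinh(s(x)-s).
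\]
\end{enumerate}

\subsection{The distance between the classes}\label{app:hull}
\begin{proof}[Proof of Lemma~\ref{lem:hull}]
(a) By linearity, $\pm v*x\ge t\,(p*x)\ge t$ for all $x\in\Cc_\pm$. Since $0<N(v)\le1$, the hulls lie on opposite sides of the boundary of $v$, each at distance at least $\asinh t$ from it.

(b) Let $M=\max_i(e_0*x_i)$, so that $R_x^2=2M^2-1$. Apply (a) to an optimal unit separator with $p=e_0$ and $t=\bar m/M$. This gives $\mu_H\ge\bar m/\sqrt{M^2+\bar m^2}$. Two oppositely labelled examples are at distance at least $2\gamma_H$ and at most $2\acosh M$. Hence $\bar m^2\le M^2-1$, and the claim follows.

(c) The hulls are compact and disjoint. Write $\delta=\delta_H$, and parametrize the line through a closest pair $a\in\Cc_+$, $b\in\Cc_-$ so that $a=p_\delta$, $b=p_{-\delta}$ and $q=p_0$. For a positive example $x$, the function $t\mapsto(a+tx)*b/|a+tx|$ on $t\ge0$ is minimal at $t=0$. Its derivative there is
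\[
x*b-(a*b)(a*x)=c\,\sinh(2\delta)\sinh(s(x)-\delta),
\]
by (F4). Thus $s(x)\ge\delta$. In the same way $s(x)\le-\delta$ for negative examples. Take $u=u_0$, for which $u*x=\tanh(s(x))\,(q*x)$.
\end{proof}

\section{Separator Learning}\label{app:sep}
\subsection{Balancing}
\begin{proof}[Proof of Lemma~\ref{lem:balance}]
(a) Scale $v$ to be unit. Choose any $p\in\Lb^d$ with $v*p=0$, for instance the normalization of $e_0+(v*e_0)v$. The function
\[
F(t)=\min_{y_i=1}\,(v+tp)*x_i-\min_{y_i=-1}\,\big(-(v+tp)*x_i\big)
\]
is increasing and piecewise linear. Since $p\pm v\in\Fc\setminus\{0\}$, we have $F(-1)<0<F(1)$. After two queries, the root $t\in(-1,1)$ is found in $O(n\log n)$ operations by computing two envelopes of lines. At the root the two minima agree. Their common value is at least $m(v)$, as the first minimum shows if $t\ge0$ and the second if $t\le0$. Since $N(v+tp)=1-t^2$, the vector $w=(v+tp)/\sqrt{1-t^2}$ is as required.

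(b) By symmetry assume $m(v)\ge m(w)=:m$. Suppose that $c=-v*w>1$. The vector $e=v-cw$ has $e*w=0$ and $e*e=c^2-1>0$, so $-ye\in\Fc$ for some $y\in\{\pm1\}$. As $w$ is balanced, there is an example $(x,y)$ with this label and $y(w*x)=m$. The vector $\tilde x=x+(w*x)w$ lies in $\Fc$, and it has $|\tilde x|=\sqrt{1+m^2}$ and $e*\tilde x=e*x$. By (F1),
\[
y(v*x)=cm+y(e*\tilde x)\le cm-\sqrt{c^2-1}\,\sqrt{1+m^2}<cm-(c-1)m=m .
\]
This contradicts $m(v)\ge m$.
\end{proof}

\subsection{The base point}
\begin{proof}[Proof of Lemma~\ref{lem:base}]
In (c) it suffices to prove $|v*q|\le4$. Indeed, this gives $\norm v_q\le\sqrt{33}$, and then $|v*x|\le\sqrt{66}\,(q*x)$ by (F3).

Take the line $p_s$ through a negative example $p_0$ and a positive example $p_D$, where $D>0$. With $O(1)$ queries we obtain all the coordinates $s(x_i)$ of (F4), and thus
\[
s_+=\min_{y_i=1}s(x_i),\qquad s_-=\max_{y_i=-1}s(x_i).
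\]
Let $v$ be any unit separator. Since $v*p_0<0<v*p_D$, we have $v*p_{s_v}=0$ for some $s_v\in(0,D)$. Therefore $v=a\,u_{s_v}+v^\perp$, where $a>0$, the vector $v^\perp$ is orthogonal to the line, and $a^2+N(v^\perp)=1$. Consequently
\begin{equation}\label{eq:line}
v*p_s=a\sinh(s-s_v),\qquad-v*u_s=a\cosh(s-s_v).
\end{equation}
As $0<a\le1$, the function $\psi_v(s)=\asinh(v*p_s)$ is increasing and $1$-Lipschitz. We will use that $\sinh(1+\asinh1)<4$.

\medskip\noindent\textbf{Case 1: $s_+-s_-\ge2$.}
The vector $u_s$ is a separator exactly when $s_-<s<s_+$. Balance one of these separators, choosing $p=p_s$ in the proof of Lemma~\ref{lem:balance}(a). Since $(u_s+tp_s)/\sqrt{1-t^2}=u_{s-\atanh t}$, the result is $u_{s_0}$ for some $s_0\in(s_-,s_+)$. Let $s_1$ be the point of $[s_-+1,s_+-1]$ nearest to $s_0$, and put $o=q=p_{s_1}$ and $u=u_{s_1}$.

Property (a) holds because $\tanh1>\frac34$, and (b) is trivial. If $v$ is balanced, then \eqref{eq:line} and Lemma~\ref{lem:balance}(b) give $|v*p_{s_0}|\le-v*u_{s_0}\le1$. Since $|s_1-s_0|\le1$, we get $|\psi_v(s_1)|\le1+\asinh1$, which proves (c).

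\medskip\noindent\textbf{Case 2: $s_+-s_-<2$.}
Put $s_1=(s_++s_-)/2$ and $o=p_{s_1}$, so that $s_+-1\le s_1\le s_-+1$. Let $v$ be any unit separator, and let $x=c\,(p_{s_+}+\xi)$ be a positive example attaining $s_+$. Then
\[
0<v*x/c=v*p_{s_+}+v^\perp*\xi\le v*p_{s_+}+1 .
\]
Thus $\psi_v(s_+)\ge-\asinh1$, and symmetrically $\psi_v(s_-)\le\asinh1$. It follows that $|\psi_v(s_1)|\le1+\asinh1$. By scaling,
\begin{equation}\label{eq:near}
|v*o|\le4\sqrt{N(v)}\qquad\text{for every separator }v .
\end{equation}
Take $q$ and $u$ from Lemma~\ref{lem:hull}(c), so that (a) holds. For $0<t<\mu_H$, both $u+tq$ and $u-tq$ are separators with $N=1-t^2$. Applying \eqref{eq:near} to both and subtracting gives $t\,(q*o)\le4\sqrt{1-t^2}$. Letting $t\to\mu_H$ yields $\sinh(\delta_H)\,(q*o)\le4$. This proves (b), and also $\sinh\delta_H\le4$. Finally, the boundary of a unit separator $v$ meets the shortest segment between the hulls, whose midpoint is $q$. So $|v*q|\le\sinh\delta_H\le4$, which proves (c).
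\end{proof}

\subsection{Analysis of recentering}
\begin{proof}[Proof of Theorem~\ref{thm:recenter}]
Let $L=\ln(1/\rho)\ge\ln2$.

\medskip\noindent\textbf{Step 1: The calls are valid.}
Put $P_i=p*f_i$. By (F1), $b_i\ge-|f_i|\ge-P_i$. Hence $\nu_i\ge2P_i>0$, and
\[
\nu_i^2-b_i^2-\norm{f_i}_p^2\ge6b_iP_i+7P_i^2>0 .
\]
So all the forms $\ell_i$ have norm at most one.

\medskip\noindent\textbf{Step 2: An unsuccessful round.}
If a round does not return, then \eqref{eq:solver} shows that $\sum_{i\ge0}\lambda_i\ell_i$ has norm at most $2\zeta=\rho/128$. Its two components therefore satisfy
\[
\frac{\rho\lambda_0}{8}+\sum_{i\ge1}\frac{\lambda_i}{\nu_i}b_i\le\frac\rho{128},\qquad
\Big\|\sum_{i\ge1}\frac{\lambda_i}{\nu_i}y_if_i\Big\|_p\le\frac\rho{128}.
\]
The first inequality forces $\lambda_0<1$, so $\bar f$ is well defined. Write $\bar f=\sum_i\omega_if_i$, with $\omega_i\ge0$ proportional to $\lambda_i/\nu_i$ and $\sum_i\omega_iP_i=1$. Put
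\[
\bar b=\sum_i\omega_ib_i\ge-1,\qquad r=\Big\|\sum_i\omega_iy_if_i\Big\|_p .
\]
Add $15$ times the second inequality to the first, use $1-\lambda_0=\sum_{i\ge1}(\lambda_i/\nu_i)\nu_i$, and rescale. This gives $15r+\bar b\le\frac\rho8(\bar b+3)$. In particular $\bar b\le1$, and so
\begin{equation}\label{eq:cert}
15r+\bar b\le\rho/2,\qquad r\le1/12 .
\end{equation}
Since $|p+\bar f|^2=3+|\bar f|^2\ge3$, the next center $p'$ satisfies
\begin{equation}\label{eq:move}
|v*p'|\le\big(|v*p|+|v*\bar f|\big)/\sqrt3\qquad\text{for every }v\in\R^{d+1}.
\end{equation}
The choice $v=p$ shows that $d_\Lb(p,p')\le\acosh(2/\sqrt3)=\ln\sqrt3<0.55$.

\medskip\noindent\textbf{Step 3: Proof of (a).}
In a successful round, $\ell_0(\tau,z)\ge\zeta$ gives $\frac1{32}\le\tau\le1$. Hence $N(z/\tau)\le\norm{z/\tau}_p^2\le2^{10}$, and
\[
b_i+y_i\,(z/\tau)*f_i\ge\zeta\nu_i/\tau\ge2^{-7}\rho\,P_i .
\]
The center has moved at most $50L$ times, so $d_\Lb(o,p)\le28L$.

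\medskip\noindent\textbf{Step 4: The norm of $z^\star$ becomes bounded.}
Assume the hypotheses of (b), and suppose that all rounds are unsuccessful. Let $g_i=b_i+y_i(z^\star*f_i)>0$. In every round,
\begin{equation}\label{eq:gbar}
\rho\,(q*\bar f)\le\sum_i\omega_ig_i\le\bar b+r\norm{z^\star}_p .
\end{equation}
Let $h=|z^\star*p|$, so that $\norm{z^\star}_p\le1+\sqrt2h$. We have $|z^\star*f_i|\le g_i+|b_i|\le g_i+b_i+2P_i$. Summing with the weights $\omega_i$, and using \eqref{eq:gbar} and then \eqref{eq:cert}, we obtain
\[
|z^\star*\bar f|\le2\bar b+r+\sqrt2\,rh+2\le3+h/8 .
\]
By \eqref{eq:move}, the next value of $h$ is at most $(3+9h/8)/\sqrt3\le2+2h/3$. Initially $h\le\norm o_q\norm{z^\star}_q\le\sqrt2\rho^{-2}\le e^{2.5L}$. After $k$ rounds, therefore, $h\le6+(2/3)^ke^{2.5L}$. Put $k_1=\lceil6.2L\rceil\le8L$. For all $k\ge k_1$ we get $h\le7$, and so $\norm{z^\star}_p\le15$.

\medskip\noindent\textbf{Step 5: The center approaches $q$.}
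After $k_1$ rounds, (F2) gives $\ln(q*p)\le L+0.55k_1\le5.4L$. In every later round, \eqref{eq:gbar} and \eqref{eq:cert} give $q*\bar f\le\frac12\le\frac12(q*p)$. So $q*p'\le\frac{\sqrt3}2(q*p)$ by \eqref{eq:move}. There are at least $42L$ such rounds, and $42\ln(2/\sqrt3)>6$. At the end $q*p<1$, which is impossible for two points of $\Lb^d$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
If $\rho\le\mu_H/4$, then Lemma~\ref{lem:base} shows that $o*q\le1/\rho$ and that $z^\star=u$ satisfies \eqref{eq:witness}; note that $\norm u_q=1$. Thus $\rho_0\ge\mu_H/8$.

Let $p$ be the final center. By Thm.~\ref{thm:recenter}(a), the vector $v=z/32$ has $N(v)\le1$ and $y_i(v*x_i)\ge2^{-12}\rho_0\,(p*x_i)$, so it is a separator. Lemma~\ref{lem:hull}(a) gives $\sinh\delta_H\ge2^{-12}\rho_0$, and therefore $\mu_H\ge2^{-13}\rho_0=\mu\ge2^{-16}\mu_H$.

Lemma~\ref{lem:base}(c), applied to $\bar w$, gives $q*x_i\ge\bar m/9$. By (F2),
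\[
m(w_0)\ge m(v)\ge2^{-12}\rho_0\,e^{-d_\Lb(p,q)}\,\bar m/9 .
\]
It remains to note that $d_\Lb(p,q)\le d_\Lb(p,o)+d_\Lb(o,q)\le29\ln(8/\mu_H)$.
\end{proof}

\section{Large-Margin Learning}
\subsection{A single iteration}\label{app:step}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $m=m(w)$, $\sigma_i=y_i(w*x_i)\ge m$ and $\rho=\mu\sqrt\Delta/2000$. We have $b_i\ge-\theta\Delta m/\eta\ge-m\ge-|\tilde x_i|$, so Thm.~\ref{thm:recenter} applies. For every $z$,
\[
(\Pi_wz)*x_i=z*\tilde x_i,\qquad N(\Pi_wz)=N(z)-(w*z)^2 .
\]

(a) By Thm.~\ref{thm:recenter}(a),
\[
y_i(w'*x_i)=\sigma_i+\eta\,y_i(z*\tilde x_i)\ge\sigma_i-\eta b_i=(1+\theta\Delta)\,m .
\]
So $w'$ is a separator. Moreover $N(w')=1+\eta^2N(\Pi_wz)\le1+2^{15}\theta^2\Delta=1+\theta\Delta$, which proves the claim.

(b) Let $\Gamma=1-m/\bar m$, and suppose that $\Gamma\ge\Delta$. We have $o*q\le4/\mu_H\le1/\rho$. By Thm.~\ref{thm:recenter}(b), it suffices to construct a vector $z^\star$ that satisfies \eqref{eq:witness}.

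\medskip\noindent\textbf{Step 1: A comparator with slack.}
Put
\[
v=\Big(1-\frac\Gamma2\Big)\bar w+\frac\Gamma2\cdot\frac u6,\qquad c=-v*w .
\]
Since $\norm u_q=1$, Lemma~\ref{lem:base}(c) and (F3) give $|u*\bar w|\le6$ and $|u*w|\le6$. Lemma~\ref{lem:balance}(b) gives $-\bar w*w\le1$. Expanding the products, we obtain
\[
N(v)\le1,\qquad c\le1,\qquad\norm v_q\le6 .
\]
Furthermore $(1-\Gamma/2)\bar m=m+\Gamma\bar m/2$, so Lemma~\ref{lem:base}(a) yields
\begin{equation}\label{eq:slack}
y_i(v*x_i)\ge\Big(1+\frac\Gamma2\Big)m+\frac{\Gamma\mu_H}{16}\,(q*x_i).
\end{equation}

\noindent\textbf{Step 2: The correction is short.}
The vector $v+w$ satisfies $y_i\,(v+w)*x_i\ge2m$, and so $0<N(v+w)\le2+2c$. Optimality of $\bar m$ gives $2m\le\bar m\sqrt{2+2c}$, that is, $1+c\ge2(1-\Gamma)^2$. Hence $|c|\le1$ and $1-c^2\le2(1-c)\le8\Gamma$. Define
\[
z^\star=\frac{\Pi_wv}{\sqrt{8\Gamma}}=\frac{v-cw}{\sqrt{8\Gamma}} .
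\]
Then $N(z^\star)\le(1-c^2)/(8\Gamma)\le1$ and $\norm{z^\star}_q\le12/\sqrt{8\Delta}\le1/\rho$.

\medskip\noindent\textbf{Step 3: The constraints hold with slack.}
Let $t=\eta/\sqrt{8\Gamma}=2\theta\sqrt{\Delta/\Gamma}$. Then $t\le1$ and $t\Gamma\ge2\theta\Delta$. Since $z^\star*w=0$, we have $z^\star*\tilde x_i=z^\star*x_i$. Using $c\le1$ and \eqref{eq:slack},
\begin{align*}
\eta\big(b_i+y_i(z^\star*\tilde x_i)\big)
&=(1-tc)\,\sigma_i+t\,y_i(v*x_i)-(1+\theta\Delta)\,m\\
&\ge\Big(\frac{t\Gamma}2-\theta\Delta\Big)m+\frac{t\Gamma\mu_H}{16}\,(q*x_i)
\ \ge\ \frac{\theta\Delta\mu_H}{8}\,(q*x_i).
\end{align*}
By Lemma~\ref{lem:base}(c), $q*\tilde x_i=q*x_i+(w*x_i)(w*q)\le37\,(q*x_i)$. Dividing by $\eta$, we conclude that
\[
b_i+y_i(z^\star*\tilde x_i)\ge\frac{\mu_H\sqrt\Delta}{8\sqrt{32}\cdot37}\,(q*\tilde x_i)\ge\rho\,(q*\tilde x_i).\qedhere
\]
\end{proof}

\subsection{Query complexity}\label{app:main}
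\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:balance}(a) and~\ref{lem:step}(a), every iterate is a balanced separator, and every successful iteration increases $\ln m(w)$ by at least $\frac12\ln(1+\theta\Delta)\ge\theta\Delta/4$.

At the level $\Delta=\frac12$ there are $O(\log(2/\mu_H))$ iterations, by Thm.~\ref{thm:init}. A level $\Delta\le\frac14$ is entered only after a failure at $2\Delta$. By Lemma~\ref{lem:step}(b), it starts with $\ln(\bar m/m(w))\le-\ln(1-2\Delta)\le4\Delta$, so it has at most $16/\theta+1$ iterations. The last level has $\eps/2<\Delta\le\eps$. The algorithm therefore stops after $O(\log\kappa)$ iterations, and Lemma~\ref{lem:step}(b) gives $m(w)\ge(1-\eps)\bar m$. Since $\sinh$ is convex on $[0,\infty)$, we have $(1-\eps)\sinh\gamma_H\ge\sinh((1-\eps)\gamma_H)$.

Including the initialization, \textsc{Recenter} is run $O(\log\kappa)$ times, always with $\rho=\Omega(\mu_H\sqrt\eps)=\Omega(\kappa^{-1/2})$. Each run calls the solver $O(\log\kappa)$ times with accuracy $\rho/256$.

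It remains to implement a call. In the coordinates $(\tau,B_p^{-1}z)$, the forms $\ell_i$ are the rows of an $(n+1)\times(d+2)$ matrix $A$. In all our calls $f_i=\Pi x_i$, where $\Pi$ is the identity or $\Pi_w$. Hence $z*f_i=(\Pi z)*x_i$ and $\sum_i\omega_if_i=\Pi X^T\omega$ for all $z$ and $\omega$. So one query gives all $\nu_i$, and a product with $A$ or $A^T$ costs one query and $O(n+d)$ further operations. Everything else takes $O(1)$ queries and $O(d+n\log n)$ operations per round or iteration. The stated bounds now follow from Thm.~\ref{thm:solvers}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Let $t=\sinh\alpha/\sinh\gamma<1$. Then $1-\eps=(1+t^2)/2>t$, so the output has $m(w)>t\sinh\gamma_H\ge\sinh\alpha$. By Lemma~\ref{lem:hull}(b), $\kappa\le R_x^2/(\eps\sinh^2\gamma)=2K(R_x,\gamma,\alpha)$.
\end{proof}

\subsection{The lower bound}\label{app:lower}
We use the following two-sided form of the hidden Haar principle \citep[cf.][]{DEM,augustino}, and include its short proof.

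\begin{lem}\label{lem:haar}
Let $Z$ be Haar distributed on $O(k)$. The transcript of an algorithm that adaptively requests at most $k-1$ products $Zv$ or $Z^Tv$ is independent of $\det Z$.
\end{lem}
\begin{proof}
Fix the internal randomness of the algorithm. For a subspace $E\subset\R^k$, let $G_E$ be the group of orthogonal maps that fix $E$ pointwise. We claim that, given the first $j$ answers, $Z$ is uniform on a coset $Z_0G_E$ with $\dim E\le j$. This holds for $j=0$. The next answer imposes one condition $Zg=g'$: either $g$ is the query and $g'$ the answer, or, for $Z^T$, the other way round. Multiplying $Z$ on the right by an element of $G_{E+\R g}$ preserves both the previous conditional law and this condition. So the new conditional law is uniform on a coset of $G_{E+\R g}$, which proves the claim. If $\dim E<k$, then $G_E$ contains a reflection, and both determinants have conditional probability $\frac12$.
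\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $K^{1/3}\ge80$, since otherwise the bound is negative. Let $k\ge5$ be the largest odd integer with $k\le K^{1/3}/16$.

\medskip\noindent\textbf{Step 1: The training sets.}
Put
\[
M=\sqrt{(R^2+1)/2},\qquad s=\sinh\alpha,\qquad r=\sqrt{M^2-1-s^2},\qquad\beta=\frac1{4k}.
\]
Since $R\ge3\cosh\alpha$, we have $r^2\ge R^2/2-R^2/9\ge R^2/4$. For $Z\in O(k)$, let $P_j$ and $Q_j$ be the rows of $P=(I-Z)/2$ and $Q=(I+Z)/2$. By the parallelogram law, $\norm{P_j}^2+\norm{Q_j}^2=1$. For $1\le j\le k$ and $\sigma,\sigma'\in\{\pm1\}$, define
\[
\hat a=(\beta e_1+\sigma P_j,\ \sigma'Q_j)\in\R^{2k},\qquad a=\hat a/\norm{\hat a}.
\]
Here $\norm{\hat a}^2=1+\beta^2+2\sigma\beta P_{j1}$ lies in $(0,4]$ and depends on $Z$ only through $Ze_1$. The training set $\Sc(Z)\subset\Lb^{2k+1}\times\{\pm1\}$ consists of the $8k$ examples
\[
\big((M,\ ys,\ yra),\ y\big),\qquad y\in\{\pm1\}.
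\]
All these points have norm $R$. Once $Ze_1$ is known, a query to $\Sc(Z)$ can be answered with two products with $Z$ or $Z^T$.

Now let $Z$ be Haar distributed on $SO(k)$. As $k$ is odd, $Z$ fixes a nonzero vector. Choose $\xi$ uniformly among its fixed unit vectors. By invariance under conjugation, $\xi$ is uniform on the unit sphere. The density of $\xi_1$ is therefore at most $\sqrt{k/(2\pi)}$, so the event
\[
\mathcal G=\big\{|\xi_1|\ge1/(4\sqrt k)\big\}
\]
has probability at least $\frac34$. Let $J=I-2e_1e_1^T$. The matrix $ZJ$ is uniform on the component of $O(k)$ with determinant $-1$.

\medskip\noindent\textbf{Step 2: On $\mathcal G$, the set $\Sc(Z)$ has margin at least $\gamma$.}
Choose the sign of $\xi$ so that $\xi_1>0$. Since $P\xi=0$, every $a$ satisfies
\[
\ip{a}{(\xi,0)}\ge\beta\xi_1/2\ge\varrho:=\frac1{32k^{3/2}}\ge\frac2{\sqrt K}.
\]
The vector $w=(0,-s,-r\varrho\,(\xi,0))$ has $N(w)=s^2+r^2\varrho^2$, and $y(w*x)\ge s^2+r^2\varrho^2$ on every example. Hence $m(w)^2\ge s^2+R^2/K=\sinh^2\gamma$.

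\medskip\noindent\textbf{Step 3: On $\mathcal G$, no classifier has margin above $\alpha$ on $\Sc(ZJ)$.}
Let $P'=(I-ZJ)/2$. For $g\in\R^k$ we have $\xi^TP'g=\xi^T(I-J)g/2=\xi_1g_1$. Therefore
\[
\norm{P'g}_\infty\ge\norm{P'g}/\sqrt k\ge|\xi_1g_1|/\sqrt k\ge\beta|g_1| .
\]
Write a unit classifier as $w=(w_0,-w_1,-(g,g'))$ with $g,g'\in\R^k$, and note that $|w_1|\le\sqrt{1+w_0^2}\le1+|w_0|$. By the last display, we can choose $j,\sigma,\sigma'$ such that the corresponding vector $a$ of $\Sc(ZJ)$ has $\ip a{(g,g')}\le0$. Choose $y$ with $yw_0\le0$. Since $M\ge s$, this example satisfies
\[
y(w*x)=-M|w_0|+sw_1+r\ip a{(g,g')}\le-M|w_0|+s\,(1+|w_0|)\le s .
\]

\noindent\textbf{Step 4: A test for the determinant.}
Given access to an orthogonal matrix $Z'$, request $Z'e_1$ and run the algorithm on $\Sc(Z')$ for at most $T$ queries. With one more query, check whether it has produced a classifier with margin above $\alpha$, and accept if it has. This test uses at most $2T+3$ products. For $Z'=Z$ it accepts with probability at least $\frac34\cdot\frac23=\frac12$, by Step~2. For $Z'=ZJ$ it accepts with probability at most $\frac14$, by Step~3. Lemma~\ref{lem:haar} therefore forces $2T+3\ge k\ge K^{1/3}/16-2$, which proves the first claim.

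For the second claim, take $\gamma=1$, $R=\sinh(1)/\mu\ge3\cosh1$ and $\sinh\alpha=(1-2\eps)\sinh1$. By Lemma~\ref{lem:hull}(b), every training set with $R_x\le R$ and $\gamma_H\ge1$ has $\mu_H\ge\mu$. On such a set, $m(w)\ge(1-\eps)\bar m$ implies a margin above $\alpha$. Finally, $K\ge1/(4\eps\mu^2)$.
\end{proof}

\section{Hierarchical Data}\label{app:tree}
\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Identify the nodes with their images, and put $E=\cosh\ell$. Adjacent nodes $a,b$ are at distance between $2\ell/3$ and $\ell$, so $2\le a*b\le E$. If $a,b,c$ is a path, then $d_\Lb(a,c)\ge4\ell/3\ge\ell+\ln10$, so $a*c\ge5E$.

For such a path, consider $g=2(a*b)\,c+2(b*c)\,a-(a*c)\,b$. Expanding gives
\[
g*g=4(a*b)^2+4(b*c)^2+(a*c)^2>0,\qquad g*a=(a*b)(a*c)+2\,(b*c)>0 .
\]
Hence $g\in\Fc$. So $g*x\ge0$ for every $x\in\Lb^d$, which implies
\begin{equation}\label{eq:path}
5\,(b*x)\le2\,(c*x)+2\,(a*x).
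\end{equation}

We claim that $a*x\ge2\,(b*x)$ whenever $ab$ is an edge and $x$ is a node on the side of $b$. We use induction on the number of edges between $b$ and $x$. If $x=b$, the claim reads $a*b\ge2$. Otherwise, let $c$ be the neighbor of $b$ towards $x$. By induction $2\,(c*x)\le b*x$, and \eqref{eq:path} gives the claim.

Now let $ab$ be the deleted edge, with $b$ on the positive side. The claim is linear in $x$, so it extends to the hulls:
\[
a*x\ge2\,(b*x)\quad\text{for }x\in\Cc_+,\qquad b*x'\ge2\,(a*x')\quad\text{for }x'\in\Cc_- .
\]
In particular, $a-b$ is a separator. By (F2),
\[
4\le\frac{a*x}{a*x'}\cdot\frac{b*x'}{b*x}\le e^{2d_\Lb(x,x')} .
\]
Thus $\delta_H\ge\frac12\ln2$ and $\mu_H\ge\frac13$. The query bound follows from Thm.~\ref{thm:main}.
\end{proof}

\end{document}
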